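# Sparsity Raises the Breakdown Point of Quantile-based Random Kaczmarz

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantile-based randomized sparse Kaczmarz method combines a quantile test for corrupted equations with soft shrinkage. Its known guarantees allow few corruptions, and fewer as the shrinkage grows. We show that shrinkage in fact makes the method more robust. For tall Gaussian systems whose corruptions are independent of the matrix, we find the exact breakdown point for every corruption distribution and every sparsity ratio $s/n$. Without shrinkage, it is $0.466$ for the worst distribution and $0.786$ for Gaussian corruptions. With shrinkage, the first value exceeds $1/2$ once $s\le 0.88n$, and the second becomes $1-\Theta((s/n)^{3/2})$. This improvement belongs to the inexact step: we prove that the exact step loses it.

## 1 Introduction

Kaczmarz methods solve a large linear system one equation at a time, so a single wrong equation can undo their progress. Consider
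$$Ax=b,\qquad b=A\hat x+b^c, \tag{1}$$
where $A\in\mathbb R^{m\times n}$ has unit rows, $\hat x$ has $s\ge1$ nonzero entries, and a fraction $\beta$ of the entries of $b^c$ is nonzero. The Quantile-RK method [5, 6] uses only equations whose residual is at most the $q$-quantile of all residuals. Zhang, Wang and Zhang [1] added soft shrinkage with a parameter $\lambda$ and obtained Quantile-RaSK, which comes with an inexact or an exact step.

In the analysis of [1], shrinkage costs robustness. Theorem 2 there requires $\beta<q<1-\beta$, and its hypothesis forces $\beta<\alpha^2/16$, where
$$\alpha=\frac{|\hat x|_{\min}}{|\hat x|_{\min}+2\lambda}$$
and $|\hat x|_{\min}$ is the smallest nonzero magnitude in $\hat x$. This leads to our question: how does shrinkage really change the fraction of corruptions that the method survives?

We answer it for Gaussian systems with oblivious corruptions, that is, corruptions independent of $A$. Let the nonzero corruptions have law $\nu$ up to an unknown amplitude, let $\delta=s/n$, and put
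$$\beta^*(\nu,\delta)=\left(1+\sup_{\sigma>0}\int\Big(\frac{2}{2-\delta}\,\frac{u^2}{\sigma^2}-1\Big)e^{-u^2/(2\sigma^2)}\,\nu(du)\right)^{-1}. \tag{2}$$
If $\beta<\beta^*(\nu,\delta)$, then the inexact step with suitable $q$ and $\lambda$ converges linearly at every amplitude. If $\beta>\beta^*(\nu,\delta)$, then for every $q$ and $\lambda$ it stagnates at all small amplitudes. The threshold of Quantile-RK is $\beta^*(\nu,1)$, however sparse $\hat x$ is. Since $\beta^*$ is nonincreasing in $\delta$, sparsity helps.

The reason is that a sampled row moves the iterate in two ways. It gives a drift along the error, and it adds a random perturbation to all $n$ coordinates. Shrinkage hides the perturbation on almost all coordinates outside the support and leaves the drift intact. The exact step lengthens the move until the sampled equation holds, which restores the original balance. Accordingly, we show that it stagnates as soon as $\beta>\beta^*(\nu,1)$.

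### 1.1 Notations

The rows of $A$ are $a_i^T$, and $g_i=\sqrt n\,a_i$. The support of $\hat x$ is $S$. For $J\subset[n]=\{1,\dots,n\}$, the vector $y_J$ agrees with $y$ on $J$ and vanishes elsewhere. The norm $\|\cdot\|$ is Euclidean. We write $G$ for a standard normal variable and $\phi$ for its density. For the iterates,
$$e_k=x_k-\hat x,\qquad \sigma_k=\|e_k\|/\sqrt n,$$
and $\mathbb E_k$ is the expectation given $A$, $b$ and the first $k$ sampled indices. A $q$-quantile of $m$ numbers is any $Q$ such that at most $qm$ of them are $<Q$ and at least $qm$ are $\le Q$. This includes the convention of [1].

### 1.2 Related work

#### 1.2.1 Randomized sparse Kaczmarz

The randomized Kaczmarz method was analyzed in [2]. Its sparse version was introduced in [3], and linear convergence of both step rules was proved in [4]. On consistent systems the exact step is observed to be much faster [19].

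#### 1.2.2 Quantile randomized Kaczmarz

Haddock et al. [5] proved convergence of Quantile-RK for small adversarial $\beta$. Steinerberger [6] obtained $\beta\approx0.005$ from a random matrix heuristic, and asked how much random corruption the method can absorb. Subsampled quantiles are studied in [7, 8] and averaged blocks in [11]. A momentum version of Quantile-RaSK appears in [10], under the assumption $\beta<q\le1-\beta$.

The closest result is due to Battaglia et al. [9]. For streaming Quantile-RK with a subsampled quantile, they prove convergence up to $\beta\approx0.069$ under Massart corruptions and up to $\beta\approx0.32$ under oblivious ones. These are sufficient conditions. For a fixed matrix and the full quantile, we show that the exact oblivious value is $1/(1+4e^{-5/4})\approx0.466$. Formula (2) with $\delta=1$ answers the question of [6] for each corruption law at its worst amplitude.

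#### 1.2.3 Robust regression and stochastic approximation

Other estimators tolerate any fraction $\beta<1$ of oblivious outliers [13, 14, 15]. Thus (2) describes the quantile methods and is not an information-theoretic limit. The loss that governs these methods is the least trimmed squares loss [12]. The competition between a drift and a second-order correction is familiar from stochastic gradient descent in high dimension [16], and supermartingale bounds were applied to Kaczmarz methods in [17, 8].

### 1.3 Contribution and organization

Our results are the following:

- a criterion, in terms of one scalar function, that separates linear convergence of Quantile-RaSK from stagnation (Theorems 1 and 2);
- a proof that the exact step stagnates under the same condition as the method without shrinkage (Theorem 2(c));
- a comparison principle showing that smaller quantiles are always at least as robust, which yields (2) (Theorems 3 and 4).

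Section 2 sets up the model and the tools. Section 3 gives the criterion, Section 4 derives the breakdown point, and Section 5 evaluates it. Section 6 concludes. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Bregman distance

Let $f(x)=\lambda\|x\|_1+\frac12\|x\|^2$ and $\mathcal S_\lambda(y)=\operatorname{sign}(y)\max\{|y|-\lambda,0\}$, applied entrywise. The conjugate of $f$ is $f^*(x^*)=\frac12\|\mathcal S_\lambda(x^*)\|^2$. If $x=\mathcal S_\lambda(x^*)$, then $x^*=x+\lambda p$ with $p\in\partial\|x\|_1$, and the Bregman distance to $\hat x$ is [3, 4]
$$D_f^{x^*}(x,\hat x)=f^*(x^*)-\langle x^*,\hat x\rangle+f(\hat x)=\tfrac12\|x-\hat x\|^2+\lambda\sum_{j\in S}(|\hat x_j|-p_j\hat x_j).$$
A term of the sum vanishes if $x_j\hat x_j>0$. Otherwise it is at most $2|\hat x_j|\le2(x_j-\hat x_j)^2/|\hat x|_{\min}$. Hence
$$\tfrac12\|x-\hat x\|^2\le D_f^{x^*}(x,\hat x)\le\alpha^{-1}\|x-\hat x\|^2. \tag{3}$$

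### 2.2 The random model and the gain function

The vector $\hat x$ is fixed, and two assumptions hold throughout.

**Assumption 1.** The rows $a_i$ are independent and uniform on the unit sphere. Equivalently, $A$ is a Gaussian matrix with normalized rows.

**Assumption 2.** The entries of $b^c$ are independent of each other and of $A$. In particular, $b^c$ may be any fixed vector.

Let $\xi$ be independent of $G$, with law equal to the average of the laws of $b^c_1,\dots,b^c_m$. At a point with error $\sqrt n\,\sigma$, a typical residual divided by $\sigma$ is approximately distributed as $G-\xi/\sigma$.

**Definition 1.** Let $q\in(0,1)$, $\delta\in(0,1]$ and $\sigma>0$. Put $\rho=G-\xi/\sigma$, and define $r_\sigma$ by $\mathbb P(|\rho|\le r_\sigma)=q$. Set
$$\kappa(\sigma)=\mathbb E\big[G\rho\ \big|\ |\rho|\le r_\sigma\big],\qquad \ell(\sigma)=\mathbb E\big[\rho^2\ \big|\ |\rho|\le r_\sigma\big].$$
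The *gain* at level $q$ is $\Gamma_\delta(\sigma)=\kappa(\sigma)-\frac\delta2\ell(\sigma)$.

The function $L(\sigma)=\sigma^2\ell(\sigma)$ is the trimmed mean square residual. The gain records whether it grows faster than $\sigma^\delta$.

**Lemma 1.** The functions $r_\sigma$ and $\Gamma_\delta(\sigma)$ are smooth in $\sigma>0$, and
$$\frac{d}{d\sigma}\big(\sigma^{-\delta}L(\sigma)\big)=2\sigma^{1-\delta}\,\Gamma_\delta(\sigma).$$

### 2.3 Probabilistic tools

**Lemma 2** ([18])**.** There is an absolute constant $C$ with the following properties.

(a) If $m\ge Cn$, then with probability at least $1-2e^{-n}$ we have $\frac1m\sum_i\langle g_i,y\rangle^2\le2\|y\|^2$ for all $y$.

(b) Let $X_1,\dots,X_m\in\mathbb R^{n+1}$ be independent. With probability at least $1-e^{-n}$, every intersection $\mathcal H$ of at most three open or closed half-spaces satisfies
$$\Big|\frac1m\sum_i\big(\mathbf 1\{X_i\in\mathcal H\}-\mathbb P(X_i\in\mathcal H)\big)\Big|\le C\sqrt{n/m}.$$

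Part (a) follows from Theorems 3.4.6 and 4.6.1 of [18]. Part (b) is Theorem 8.3.23 for a class of VC dimension $O(n)$, combined with the bounded differences inequality. That theorem is stated for identically distributed points, but its proof by symmetrization uses only independence.

**Lemma 3.** Let $\eta>0$, and let $Y_k$ be determined by $A$, $b$ and the first $k+1$ sampled indices. If $\eta|Y_k|\le1$ and $\mathbb E_kY_k\ge\eta\,\mathbb E_kY_k^2$ for all $k$, then for $h>0$,
$$\mathbb P\Big(\sum_{l<k}Y_l\le-h\text{ for some }k\Big)\le e^{-\eta h}.$$

Indeed, $e^{-y}\le1-y+y^2$ for $|y|\le1$. So $\exp(-\eta\sum_{l<k}Y_l)$ is a supermartingale, and Ville's maximal inequality applies.

## 3 Convergence and stagnation of Quantile-RaSK

We first recall the method and describe one step of it. We then treat positive and negative gain in turn.

### 3.1 The Quantile-RaSK method

**Algorithm 1** (Quantile-RaSK [1])**.** Start from $x_0=x_0^*=0$. For $k=0,1,\dots$:

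1. Compute the $q$-quantile $Q_k$ of the numbers $|\langle a_i,x_k\rangle-b_i|$.
2. Sample $i_k$ uniformly from $B(x_k)=\{i:|\langle a_i,x_k\rangle-b_i|\le Q_k\}$.
3. Take the *inexact step* $t_k=\langle a_{i_k},x_k\rangle-b_{i_k}$, or the *exact step* $t_k\in\arg\min_t\{f^*(x_k^*-ta_{i_k})+tb_{i_k}\}$.
4. Set $x_{k+1}^*=x_k^*-t_ka_{i_k}$ and $x_{k+1}=\mathcal S_\lambda(x_{k+1}^*)$.

The exact step gives $\langle a_{i_k},x_{k+1}\rangle=b_{i_k}$. For $\lambda=0$ both rules reduce to Quantile-RK.

The iterates depend on $A$, so we need a description of one step that holds at all points simultaneously.

**Lemma 4.** Let $q,\varepsilon\in(0,1)$ and $T\ge1$. Suppose that $n$ and $m/n$ are large enough in terms of $q,T,\varepsilon$. With probability at least $1-4e^{-n}$, the following holds for every $x\ne\hat x$ such that $\sigma=\|x-\hat x\|/\sqrt n$ satisfies $r_\sigma\le T$. Put
$$d=\frac{x-\hat x}{\|x-\hat x\|},\qquad \rho_i=\frac{\langle a_i,x\rangle-b_i}{\sigma},$$
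and let $\operatorname{av}$ denote the average over $i\in B(x)$. Then:

(a) $|\rho_i|\le2T$ on $B(x)$, and $\operatorname{av}\langle g_i,y\rangle^2\le2\|y\|^2/q$ for all $y$;

(b) $\operatorname{av}(\rho_ig_i)=\tilde\kappa d+\chi$, where $|\tilde\kappa-\kappa(\sigma)|\le\varepsilon$ and $\|\chi\|\le\varepsilon_1:=C_0(n/m)^{1/4}\le\varepsilon$, with $C_0=C_0(q,T)$;

(c) $|\operatorname{av}\rho_i^2-\ell(\sigma)|\le\varepsilon$;

(d) $\operatorname{av}\big|\,\|(a_i)_J\|^2-|J|/n\,\big|\le\varepsilon$ for all $J\subset[n]$.

### 3.2 Linear convergence

**Theorem 1** (positive gain)**.** Let $\mathbb P(\xi\ne0)\le\beta$, $0<q<1-\beta$ and $s\le\delta n$. Suppose that
$$\Gamma_\delta(\sigma)\ge\mu>0\qquad\text{for }0<\sigma\le2\sqrt{f(\hat x)/n}.$$
There are $C_1,c>0$, depending only on $q,\beta,\mu$, such that the following holds. If $n\ge C_1$, $m\ge C_1n$ and
$$\lambda\ge C_1\frac{\|\hat x\|}{\sqrt n},\qquad m\ge C_1\frac{\|\hat x\|^2}{|\hat x|_{\min}^2}, \tag{4}$$
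then with probability at least $1-e^{-c\sqrt n}$ the iterates of the inexact step satisfy
$$D_f^{x_k^*}(x_k,\hat x)\le2f(\hat x)\exp\Big(-\frac{\mu\alpha k}{2n}\Big)\qquad\text{for all }k\ge0 .$$
For $\delta=1$, condition (4) can be dropped and every $\lambda\ge0$ is allowed.

**Remark 1.** The theorem does not require $q>\beta$. The constant $\alpha$ affects the rate, but not the admissible $\beta$. If the nonzero entries of $\hat x$ have comparable size and $\lambda=C_1\|\hat x\|/\sqrt n$, then $\alpha$ is bounded below. In that case $m=O(n)$ equations suffice, and each further digit costs $O(n)$ iterations.

### 3.3 Stagnation

A single scale with negative gain acts as a barrier.

**Theorem 2** (negative gain)**.** Let $q\in(0,1)$, $\delta\in(0,1]$, $\bar\sigma>0$ and $R=\sqrt n\,\bar\sigma$. There are $C_2,c>0$, depending only on $q$, $\delta$ and the law of $\xi/\bar\sigma$, such that the following holds. Let $n\ge C_2$ and $m\ge C_2n$, and assume one of these cases:

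(a) *Quantile-RK:* $\lambda=0$, $R\le\|\hat x\|$ and $\Gamma_1(\bar\sigma)<0$;

(b) *inexact step:* $\lambda>0$, $s\ge\delta n$, $2R\le|\hat x|_{\min}$ and $\Gamma_\delta(\bar\sigma)<0$;

(c) *exact step:* $\lambda>0$, $s\ge\delta n$, $2R\le|\hat x|_{\min}$, $m\le e^{cn}$ and $\Gamma_1(\bar\sigma)<0$.

Then, with probability at least $1-e^{-c\sqrt n}$,
$$\|x_k-\hat x\|\ge R/2\qquad\text{for all }k\le e^{c\sqrt n}.$$

**Remark 2.** Case (c) involves $\Gamma_1$, however small $\delta$ is. By Lemma 1, the inexact step needs the trimmed loss to grow faster than $\sigma^{s/n}$. Quantile-RK and the exact step need it to grow faster than $\sigma$.

## 4 The breakdown point

### 4.1 The effect of $q$

The gain depends on $q$ through an implicit quantile. To find the best level for a general corruption law, we use a parabolic minimum principle.

**Theorem 3** (comparison of levels)**.** Let $\beta=\mathbb P(\xi\ne0)$ and $\delta\in(0,1]$.

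(a) Let $0<q'<q\le1-\beta$ with $q<1$. If the gain at level $q'$ is negative at $\bar\sigma$, then the gain at level $q$ is negative at some $\sigma\le\bar\sigma$.

(b) If $1-\beta<q<1$, then the gain at level $q$ is negative at some $\sigma$.

**Remark 3.** Remark 2 of [1] asks for the best relation between $q$ and $\beta$. The experiments there favor $q$ near $1-\beta$ for speed. Theorem 3 settles the question for robustness: lowering $q$ never creates a barrier.

### 4.2 The exact threshold

Let $\nu$ be a probability measure on $\mathbb R\setminus\{0\}$. We say that the corruptions have *type* $(\beta,\nu)$ and *amplitude* $\tau>0$ if $\xi$ equals $0$ with probability $1-\beta$ and otherwise equals $\tau\zeta$ with $\zeta\sim\nu$. The gain then depends on $\sigma$ and $\tau$ only through $\sigma/\tau$.

**Theorem 4** (breakdown point)**.** Let the corruptions have type $(\beta,\nu)$, and let $\beta^*=\beta^*(\nu,\delta)$ be given by (2).

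(a) There is an absolute constant $c_0>0$ such that, if $\beta<\beta^*$ and $0<q\le c_0(1-\beta)\sqrt{1-\beta/\beta^*}$, then
$$\Gamma_\delta(\sigma)\ge\frac{q^2}{10}\Big(1-\frac\beta{\beta^*}\Big)\qquad\text{for all }\sigma,\tau>0.$$
Hence Theorem 1 gives linear convergence, with constants independent of the amplitude.

(b) If $\beta>\beta^*$, then for every $q\in(0,1)$ there is $\sigma_*>0$ with $\Gamma_\delta(\tau\sigma_*)<0$ for all $\tau$. Hence Theorem 2 gives stagnation whenever $2\sqrt n\,\tau\sigma_*\le|\hat x|_{\min}$, with constants independent of the amplitude.

Thus, for $s=\delta n$, the breakdown point is $\beta^*(\nu,\delta)$ for the inexact step and $\beta^*(\nu,1)$ for Quantile-RK. For the exact step it is at most $\beta^*(\nu,1)$.

**Remark 4.** The breakdown point concerns the worst amplitude. If $q<1-\beta$ and $\sigma/\tau\to0$, dominated convergence gives
$$\Gamma_\delta(\sigma)\to(1-\delta/2)\,\mathbb E\big[G^2\ \big|\ |G|\le r\big]>0,\qquad\text{where }\mathbb P(|G|\le r)=\frac q{1-\beta}.$$
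By Theorem 1, corruptions of sufficiently large amplitude are therefore harmless for every $\beta<1-q$.

## 5 Examples

**Corollary 1.** Let $\delta\in(0,1]$.

(a) *Arbitrary corruptions.* For every $\nu$,
$$\beta^*(\nu,\delta)\ge\frac{2-\delta}{2-\delta+4e^{-(6-\delta)/4}},$$
with equality when $\nu$ is a point mass. The bound exceeds $1/2$ for $\delta\le0.88$.

(b) *Gaussian corruptions.* For $\nu=N(0,1)$,
$$\beta^*(\nu,\delta)=\frac{2-\delta}{2-\delta+4(\delta/6)^{3/2}}.$$

(c) *Symmetric unimodal corruptions.* If $\nu$ has an even density that is nonincreasing on $(0,\infty)$, then $\beta^*(\nu,\delta)\ge1-\delta/2$. If moreover $\beta\le1-\delta$, then $\inf_\sigma\Gamma_\delta(\sigma)>0$ for every $q<1-\beta$.

The table lists rounded values of (2). The uniform row comes from maximizing the one-variable expression (18) numerically.

| Corruption law | Quantile-RK | Inexact step, $s/n=0.5$ | Inexact step, $s/n=0.05$ |
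|---|---|---|---|
| Worst case | 0.466 | 0.597 | 0.683 |
| Uniform on $[-1,1]$ | 0.709 | 0.890 | 0.992 |
| Gaussian | 0.786 | 0.940 | 0.998 |

For instance, take $s=0.05n$ and shift $60\%$ of the measurements by the same small amount. For large $n$ and $m/n$, the inexact step with suitable $q$ and $\lambda$ converges linearly. On the same data, Quantile-RK and the exact step stagnate.

Section 5.2.1 of [1] lists the parameters $\beta=0.7$, $q=0.2$ and $s/n=0.05$ with uniform corruptions. They violate the condition $\beta<q$ assumed there. By Corollary 1(c), they have positive gain at every amplitude.

## 6 Conclusion

Soft shrinkage filters the sampling error of a quantile Kaczmarz method. Formula (2) states exactly how much robustness this buys for each corruption law, and the exact step gives it up. Our proofs use Gaussian rows and oblivious corruptions, and we have not made the lower bounds on $n$ and $m/n$ explicit. For the exact step we proved only an upper bound on the breakdown point. Whether that bound is attained, and what happens to it when $s=o(n)$, is left open.

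## Appendix

### Proof of Lemma 1

For $z\ge0$ and $v=\sigma^2>0$, define
$$F(z,v)=\mathbb P(|\sqrt v\,G-\xi|\le z),\qquad K=F-zF_z,$$
$$I=\int_0^zy^2F_z(y,v)\,dy,\qquad H=K-\frac{\delta}{2v}I .$$
The function $F$ is smooth, with $F_z>0$, $F(0,v)=0$ and $F_v=\frac12F_{zz}$. Hence the solution $Z(v)=\sigma r_\sigma$ of $F(Z,v)=q$ is smooth, and $Z'=-F_{zz}/(2F_z)$.

Integration by parts gives
$$\int_{u-r}^{u+r}y(y-u)\phi(y)\,dy=\int_{u-r}^{u+r}\phi(y)\,dy-r\big(\phi(u+r)+\phi(u-r)\big).$$
Take $r=z/\sigma$ and average over $u=\xi/\sigma$. We obtain $K=\mathbb E[G\rho;\,|\rho|\le r]$, and so
$$H(z,v)=\mathbb E\big[G\rho-\tfrac\delta2\rho^2;\ |\rho|\le z/\sigma\big],\qquad H(Z(v),v)=q\,\Gamma_\delta(\sigma). \tag{5}$$
Two more integrations by parts give
$$I_v=\tfrac12\int_0^zy^2F_{zzz}(y,v)\,dy=\tfrac12z^2F_{zz}+K. \tag{6}$$
Since $qL=I(Z(v),v)$, we get $q\,dL/dv=I_v+z^2F_zZ'=K$ at $z=Z(v)$. Thus $L'(\sigma)=2\sigma\kappa(\sigma)$, and the identity follows. ∎

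### Proof of Lemma 4

Work on the events of Lemma 2, with $X_i=(g_i,b_i^c)$, and call the bound in its part (b) $\Delta$. Note that $\rho_i=\langle g_i,d\rangle-b_i^c/\sigma$ is a linear function of $X_i$. Expectations below are computed for fixed parameters, and Lemma 2 is uniform in these parameters. Constants $C$ depend only on $q$ and $T$.

Let $G_n$ be a coordinate of $g_1$, let $\phi_n$ be its density, and put $\omega_n=\int(1+|y|)|\phi_n-\phi|\,dy$. We have $\phi_n\to\phi$ pointwise, and both densities have second moment $1$. Scheffé's lemma and Cauchy–Schwarz therefore give $\omega_n\to0$.

**Step 1: the threshold.** Let $r$ be the $q$-quantile of the $|\rho_i|$, and let $P(y)=\mathbb P(|\rho|\le y)$. Apply Lemma 2(b) to the sets $\{|\rho_i|<r\}$ and $\{|\rho_i|\le r\}$, which have equal probabilities. This gives
$$|P(r)-q|\le\Delta+\omega_n,\qquad q\le|B(x)|/m\le q+2\Delta .$$
Now
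$$P'(y)=2\phi(y)\,\mathbb E\big[e^{-\xi^2/(2\sigma^2)}\cosh(y\xi/\sigma)\big],$$
and the expectation is nondecreasing in $y\ge0$. Integration gives $P(y)\le P'(y)/(2\phi(y))$. So $P'\ge q\phi(2T)$ wherever $y\le2T$ and $P(y)\ge q/2$. When $\Delta+\omega_n$ is small, it follows that
$$|r-r_\sigma|\le C(\Delta+\omega_n),\qquad r\le2T .$$
Together with Lemma 2(a), this proves (a).

**Step 2: the moments.** Put $\psi(y)=y\mathbf 1\{|y|\le r\}$, and let $\operatorname{clip}$ be the projection onto $[-M,M]$. Then
$$\psi(y)=\int_0^r\big(\mathbf 1\{w<y\le r\}-\mathbf 1\{-r\le y<-w\}\big)\,dw,$$
$$\operatorname{clip}(y)=\int_0^M\big(\mathbf 1\{y>w\}-\mathbf 1\{y<-w\}\big)\,dw .$$
Hence, for every unit vector $d'$, the mean $\frac1m\sum_i\psi(\rho_i)\operatorname{clip}(\langle g_i,d'\rangle)$ is within $4rM\Delta$ of its expectation. Since $|y-\operatorname{clip}(y)|\le y^2/M$, removing the clipping costs at most $3r/M$. With $M=(m/n)^{1/4}$, the vector $\frac1m\sum_i\psi(\rho_i)g_i$ is within $C(n/m)^{1/4}$ of its expectation.

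By rotational symmetry, that expectation equals $\mathbb E[G_n\psi(G_n-\xi/\sigma)]\,d$. Let $\tilde\kappa$ be this coefficient multiplied by $m/|B(x)|$. Replacing $G_n$ by $G$, then $r$ by $r_\sigma$, and then $|B(x)|/m$ by $q$ changes it by at most $C(\Delta+\omega_n)$. This proves (b).

Part (c) follows in the same way from $\psi(y)^2=\int_0^r2w\,\mathbf 1\{w<|y|\le r\}\,dw$.

**Step 3: partial row norms.** The variable $\|(a_i)_J\|^2$ lies in $[0,1]$, has mean $|J|/n$, and has variance at most $1/n$. Apply Hoeffding's inequality and a union bound over the $2^n$ sets $J$. With probability at least $1-e^{-n}$,
$$\frac1m\sum_i\big|\,\|(a_i)_J\|^2-|J|/n\,\big|\le n^{-1/2}+\sqrt{n/m}\qquad\text{for all }J .$$
Since $|B(x)|\ge qm$, this proves (d). ∎

### Proof of Theorem 1

Choose $T\ge1$ with $(1-\beta)\mathbb P(|G|\le T)\ge q$. Then $r_\sigma\le T$ for all $\sigma$. Constants $C,c$ depend only on $q,\beta,\mu$. We first fix a small $\varepsilon$ and then take $C_1$ large.

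Condition on the event of Lemma 4 and on the event that more than $qm$ entries of $b^c$ vanish. The latter fails with probability at most $e^{-cm}$, by Hoeffding's inequality. It ensures that $Q_k=0$ when $x_k=\hat x$, so the iteration then stays at $\hat x$.

Write $D_k=D_f^{x_k^*}(x_k,\hat x)$, so that $D_0=f(\hat x)$. Put $u_k=(x_k^*)_{S^c}$ and $U^2=\varepsilon n\lambda^2/4$. From (4) and $1/\alpha=1+2\lambda/|\hat x|_{\min}$,
$$D_0\le2\lambda\sqrt n\,\|\hat x\|\le\frac{2n\lambda^2}{C_1},\qquad \sqrt{\frac nm}\,\frac{D_0}{\alpha}\le D_0+\frac{4n\lambda^2}{\sqrt{C_1}} . \tag{7}$$
Both bounds are arbitrarily small multiples of $U^2$ when $C_1$ is large.

Let $N$ be the first $k$ with $D_k>2D_0$, or $\|u_k\|>U$, or $e_k=0$. For $k<N$, (3) and Lemma 4(a) give
$$\sigma_k^2\le\frac{4D_0}n\le\frac{4U^2}n,\qquad |t_k|\le2T\sigma_k\le\frac\lambda2 . \tag{8}$$
Below, $a,g,\rho$ refer to the sampled row, and $d=e_k/\|e_k\|$. Thus $t_k=\sigma_k\rho$ and $\langle a,e_k\rangle=\sigma_k\langle g,d\rangle$.

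**Step 1: decay before time $N$.** For $k<N$, let $J=S\cup\{j:|x^*_{k,j}|>\lambda/2\}$. Then
$$|J|\le s+4U^2/\lambda^2\le(\delta+\varepsilon)n .$$
By (8), the coordinates outside $J$ contribute nothing to $f^*$ before or after the step. Since $\mathcal S_\lambda$ is $1$-Lipschitz,
$$D_{k+1}\le D_k-\sigma_k^2X_k,\qquad X_k=\rho\langle g,d\rangle-\tfrac12\rho^2\|a_J\|^2 . \tag{9}$$
Lemma 4 gives
$$\mathbb E_kX_k\ge\Gamma_\delta(\sigma_k)-C\varepsilon\ge\tfrac34\mu,\qquad \mathbb E_kX_k^2\le C,\qquad |X_k|\le C\sqrt n .$$
Put $h_k=\sigma_k^2/D_k$, which lies in $[\alpha/n,2/n]$ by (3). The variables $Y_k=h_k(X_k-\mu/2)$, set to zero for $k\ge N$, satisfy Lemma 3 with $\eta=c\sqrt n$. Also, (9) gives $D_{k+1}\le D_ke^{-h_kX_k}$. Hence, with probability at least $1-2^{-\eta}$,
$$D_k\le2D_0\exp\Big(-\frac\mu2\sum_{l<k}h_l\Big)\qquad\text{for all }k\le N. \tag{10}$$
We have $\sigma_k^2=h_kD_k$ and $\sigma_k\le h_k\sqrt{nD_k/\alpha}$. Inserting (10) and comparing the sums with integrals gives
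$$\sum_{k<N}\sigma_k^2\le CD_0,\qquad \sum_{k<N}\sigma_k\le C\sqrt{nD_0/\alpha}. \tag{11}$$

**Step 2: the coordinates outside the support.** For $k<N$, put $W_k=t_k\langle a,u_k\rangle$. Then
$$\|u_{k+1}\|^2\le\|u_k\|^2-2W_k+4T^2\sigma_k^2 .$$
We have $\tilde\kappa\ge\mu-\varepsilon>0$ and $\langle e_k,u_k\rangle=\sum_{j\notin S}x_{k,j}x^*_{k,j}\ge0$. Lemma 4(a,b) therefore gives
$$\mathbb E_kW_k\ge-\frac{\varepsilon_1U\sigma_k}{\sqrt n},\qquad \mathbb E_kW_k^2\le\frac{CU^2\sigma_k^2}{n},\qquad |W_k|\le2TU\sigma_k .$$
Define $Y_k'=U^{-2}\big(W_k+\varepsilon_1U\sigma_k/\sqrt n+\sigma_k^2\big)$ for $k<N$, and $Y'_k=0$ otherwise. For $k<N$, (8) gives
$$|Y_k'|\le\frac C{\sqrt n},\qquad \mathbb E_kY_k'\ge\frac{\sigma_k^2}{U^2},\qquad \mathbb E_k(Y_k')^2\le\frac{C\sigma_k^2}{nU^2}.$$
By Lemma 3, with probability at least $1-e^{-c\sqrt n}$, all partial sums of $Y_k'$ exceed $-1/4$. Combining this with (11) and $u_0=0$, we obtain for all $k\le N$
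$$\|u_k\|^2\le\tfrac12U^2+C\varepsilon_1U\sqrt{D_0/\alpha}+CD_0\le U^2. \tag{12}$$
The last inequality follows from (7), because $\varepsilon_1^2=C_0^2\sqrt{n/m}$.

By (10) and (12), either $N=\infty$ or $e_N=0$. The claim now follows from (10) and $h_l\ge\alpha/n$.

If $\delta=1$, take $J=[n]$ and remove the condition on $u_k$ from the definition of $N$. Then (9) holds for every $\lambda\ge0$, and neither (4) nor Step 2 is needed. ∎

### Proof of Theorem 2

We construct a potential that increases on average in a shell around $\hat x$, and then show that this shell is hard to cross.

In case (a), redefine $S=[n]$ and $\delta=1$. By Lemma 1, there are $\mu>0$ and $\gamma\in(0,1/2)$ such that the relevant gain is at most $-\mu$ on $[(1-\gamma)\bar\sigma,\bar\sigma]$. The *shell* is the set
$$(1-\gamma)R\le\|x-\hat x\|<R .$$
For $\sigma\ge\bar\sigma/2$ we have $|G-\xi/\sigma|\le|G|+2|\xi|/\bar\sigma$. So there is $T\ge1$ with $r_\sigma\le T$ for all such $\sigma$.

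Condition on the event of Lemma 4, with a small $\varepsilon$ to be fixed. Constants $C$ do not depend on $\varepsilon$. In case (c), condition also on the event that, for all $i$ and both signs,
$$\|a_i\|_\infty\le\varepsilon,\qquad \sum_{j\in S:\ \pm a_{ij}\hat x_j>0}a_{ij}^2\ge\frac\delta8 . \tag{13}$$
Write $a_i$ as a normalized Gaussian vector. The Gaussian tail bound and Bernstein's inequality show that one row violates (13) with probability at most $e^{-2c'n}$, where $c'=c'(\varepsilon,\delta)>0$. So (13) holds with probability at least $1-e^{-c'n}$ when $m\le e^{c'n}$.

**Step 1: steps near the shell are short.** We claim that if $\|e_k\|\ge R/2$ and $\min\{\|e_k\|,\|e_{k+1}\|\}<R$, then
$$\|e_{k+1}-e_k\|\le|t_k|\le C\sigma_k . \tag{14}$$
The first inequality holds because $\mathcal S_\lambda$ is $1$-Lipschitz. In cases (a) and (b), the second is Lemma 4(a).

In case (c), the residual of the sampled row $a$ equals $\sum_ja_j(x_{k,j}-x_{k+1,j})$. By monotonicity of $\mathcal S_\lambda$, every nonzero term has the sign of $t_k$. At one end of the step, the iterate has the signs of $\hat x$ on $S$. Starting from that end, each coordinate of $S$ that moves away from zero contributes exactly $t_ka_j^2$. By (13), $\delta|t_k|/8\le2T\sigma_k$. This proves (14).

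**Step 2: the potential.** Let $x_k$ lie in the shell. Drop the index $k$, mark the next iterate by $+$, and put $y=\langle g,e/\|e\|\rangle$ for the sampled row. If $\lambda>0$, then $|x_j|\ge R>|t|$ for $j\in S$ and large $n$. So in all three cases,
$$e_j^+=e_j-ta_j\qquad(j\in S).$$
We find a constant $\Lambda\in[0,\gamma/8]$ and a variable $X$ such that $V=\frac12\|e\|^2+\Lambda\bar\sigma\|x_{S^c}\|_1$ satisfies
$$V^+\ge V+\sigma^2X,\qquad \mathbb E_kX\ge\mu/2,\qquad \mathbb E_kX^2\le C,\qquad |X|\le C\sqrt n . \tag{15}$$

*Cases (a) and (b).* For $j\notin S$, convexity of $\frac12\mathcal S_\lambda(\cdot)^2$ gives $\frac12(x_j^+)^2\ge\frac12x_j^2-ta_jx_j$. So we may take $\Lambda=0$ and $X=-\rho y+\frac12\rho^2\|a_S\|^2$. Lemma 4 gives $\mathbb E_kX\ge-\Gamma_\delta(\sigma)-C\varepsilon$ and the other two bounds.

*Case (c).* Let $J\supset S$ be the support of $x$, and define $w$ by
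$$x^+=x-ta_J+w .$$
The vector $w$ records the coordinates that cross a shrinkage threshold, and it vanishes on $S$. For $j\notin J$ we have $w_j=x_j^+$. If $j\in J\setminus S$ and $w_j\ne0$, then $x_j-ta_j$ has the sign opposite to $x_j$. In that case $|x_j-ta_j|\le\varepsilon|t|$, and $w_j$ has the sign of $x_j$.

With $p=\operatorname{sign}(x_{S^c})$, these facts give
$$\|x^+_{S^c}\|_1\ge\|x_{S^c}\|_1-t\langle a,p\rangle+\|w\|_1 . \tag{16}$$
This is a discrete form of Tanaka's formula: crossings increase the $\ell_1$ norm. Since $e$ is supported on $J$, the same facts give
$$\tfrac12\|e^+\|^2\ge\tfrac12\|e\|^2+\varphi(t)-\varepsilon|t|\,\|w\|_1,\qquad \varphi(t)=-t\sigma y+\tfrac12t^2\|a_J\|^2 .$$

Let $t^0=\sigma\rho/\|a_J\|^2$. Exactness of the step means that $t-t^0=\langle a,w\rangle/\|a_J\|^2$. By (13) and (14),
$$|t|+|t^0|\le C\sigma,\qquad |t-t^0|\le C\min\{\sigma,\ \varepsilon\|w\|_1\}.$$
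Put $\tilde y=|y|\,\mathbf 1\{|y|>\varepsilon^{-1/2}\}$. Then
$$|\varphi(t)-\varphi(t^0)|\le|t-t^0|\,\sigma(|y|+C)\le C\sqrt\varepsilon\,\sigma\|w\|_1+C\sigma^2\tilde y .$$
Take $\Lambda$ to be a sufficiently large constant multiple of $\sqrt\varepsilon$, and add $\Lambda\bar\sigma$ times (16). This absorbs all terms in $\|w\|_1$. Since $\bar\sigma/2\le\sigma\le\bar\sigma$, we obtain $V^+\ge V+\sigma^2X$ with
$$X=\frac{-\rho y+\rho^2/2}{\|a_J\|^2}-C\tilde y-C\sqrt\varepsilon\,\big|\langle g,p/\sqrt n\rangle\big| .$$

By Lemma 4(a), the last two terms have mean $O(\sqrt\varepsilon)$. By Lemma 4(a,d) and Cauchy–Schwarz, replacing $\|a_J\|^2$ by $|J|/n$ changes the mean of the first term by $O(\sqrt\varepsilon)$. Hence Lemma 4(b,c) gives
$$\mathbb E_kX\ge-\frac n{|J|}\Gamma_1(\sigma)-C\sqrt\varepsilon\ge\mu-C\sqrt\varepsilon .$$
The bounds on $|X|$ and $\mathbb E_kX^2$ follow from Lemma 4(a) and (13). So (15) holds for small $\varepsilon$.

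**Step 3: crossing the shell.** Put $Y_k=\sigma_k^2X_k/R^2$ if $x_k$ is in the shell, and $Y_k=0$ otherwise. In the shell, $\sigma_k^2/R^2\le1/n$. So (15) gives the hypotheses of Lemma 3 with $\eta$ a constant multiple of $\sqrt n$.

Suppose that $k_2$ is the first index with $\|e_{k_2}\|<(1-\gamma)R$. Since $\|e_0\|\ge R$, there is a largest $k_1\le k_2$ with $\|e_{k_1-1}\|\ge R$. By (14), $\|e_{k_1}\|\ge(1-C/\sqrt n)R$. Moreover, $x_k$ is in the shell for $k_1\le k<k_2$. Since $\bar\sigma\|x_{S^c}\|_1\le R\|e\|$, for large $n$ we have
$$\sum_{k_1\le k<k_2}Y_k\le\frac{V_{k_2}-V_{k_1}}{R^2}\le\frac{(1-\gamma)^2}2+\frac\gamma8-\frac{(1-C/\sqrt n)^2}2\le-\frac\gamma2 .$$
For each fixed starting index $k_1$, Lemma 3 bounds the probability of such a sum by $e^{-\eta\gamma/2}$. A union bound over $k_1\le e^{c\sqrt n}$, with $c$ small, completes the proof. ∎

### Proof of Theorem 3

We use the functions $F,K,I,H$ from the proof of Lemma 1. The symbols $Z(v)$ and $r_\sigma$ refer to level $q$.

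(a) **Step 1: a parabolic inequality.** For $z>0$, let
$$\mathcal P=\partial_v-\tfrac12\partial_z^2+z^{-1}\partial_z .$$
From $K_z=-zF_{zz}$ and $K_v=\frac12(F_{zz}-zF_{zzz})$ we get $\mathcal PK=0$. From $I_z=z^2F_z$ and (6) we get $\mathcal PI=K$. Therefore
$$\mathcal PH=-\frac\delta{2v}H+\frac{\delta(2-\delta)}{4v^2}\,I .$$
In particular, $\mathcal PH>0$ wherever $H<0$.

**Step 2: small $v$.** Let $\pi_\sigma=\mathbb P(|\rho|\le r_\sigma,\ \xi\ne0)$. In (5), the event $\{\xi=0\}$ contributes a nonnegative amount. By Cauchy–Schwarz,
$$H(z,v)\ge-r_\sigma\sqrt{\pi_\sigma}-r_\sigma^2\pi_\sigma\qquad\text{for }0\le z\le Z(v).$$
We claim that $r_\sigma^2\pi_\sigma\to0$ as $\sigma\to0$. Since $q\le1-\beta$,
$$\pi_\sigma=q-(1-\beta)\mathbb P(|G|\le r_\sigma)\le(1-\beta)\,\mathbb P(|G|>r_\sigma). \tag{17}$$
This proves the claim along any sequence on which $r_\sigma\to\infty$. Along a sequence on which $r_\sigma$ is bounded, $\pi_\sigma\to0$ because $|\rho|\to\infty$ on $\{\xi\ne0\}$. The claim follows.

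**Step 3: the minimum principle.** Put $\bar v=\bar\sigma^2$. By the hypothesis and (5), $H(\bar z,\bar v)<0$ for some $\bar z<Z(\bar v)$. By Step 2, we can choose $v_1\in(0,\bar v)$ with $H(z,v_1)>H(\bar z,\bar v)$ for all $z\le Z(v_1)$. Let $(z,v)$ minimize $H$ on the compact set
$$\{v_1\le v\le\bar v,\ 0\le z\le Z(v)\}.$$
The minimum is negative, so $z>0$. The choice of $v_1$ gives $v>v_1$.

If $z<Z(v)$, then $H_z=0$, $H_{zz}\ge0$ and $H_v\le0$ at this point. So $\mathcal PH\le0$, which contradicts Step 1. Hence $z=Z(v)$, and (5) gives $\Gamma_\delta(\sqrt v)<0$.

(b) Since $\mathbb P(\xi=0)<q$, there is $z>0$ with $\mathbb P(|\xi|\le z)<q$. We have $qL(\sigma)\ge z^2(q-F(z,\sigma^2))$, and the right side stays bounded away from zero as $\sigma\to0$. Thus $\sigma^{-\delta}L(\sigma)\to\infty$ as $\sigma\to0$. Its derivative is therefore negative somewhere, and Lemma 1 applies. ∎

### Proof of Theorem 4

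By scaling, assume $\tau=1$. Put $\theta=1-\delta/2$ and $\Xi=\xi/\sigma$. Since $G=\rho+\Xi$, formula (5) and Taylor's theorem give, for $r\le1$,
$$H(\sigma r,\sigma^2)=\mathbb E\int_{-r}^r(\theta y^2+y\Xi)\,\phi(y+\Xi)\,dy=\tfrac23r^3\,\mathbb E\big[(\theta-\Xi^2)\phi(\Xi)\big]+O(r^5).$$
The implied constant is absolute, because $\phi''(u+y)$ and $u\phi'''(u+y)$ are bounded for $u\in\mathbb R$ and $|y|\le1$. By (2),
$$\inf_{\sigma>0}\mathbb E\big[(\theta-\Xi^2)\phi(\Xi)\big]=\theta\,\phi(0)\Big(1-\frac\beta{\beta^*}\Big).$$

(a) For $r\le1$ we have $(1-\beta)r/3\le\mathbb P(|\rho|\le r)\le r$. If $c_0\le1/3$, it follows that
$$q\le r_\sigma\le\frac{3q}{1-\beta}\le3c_0\sqrt{1-\beta/\beta^*}.$$
Since $\frac23\theta\phi(0)>0.13$, a small enough $c_0$ gives $q\,\Gamma_\delta(\sigma)\ge r_\sigma^3(1-\beta/\beta^*)/10$. Now use $r_\sigma\ge q$.

(b) Choose $\bar\sigma$ at which $\mathbb E[(\theta-\Xi^2)\phi(\Xi)]<0$. Then $H(\bar\sigma r,\bar\sigma^2)<0$ for all small $r>0$. So the gain at $\bar\sigma$ is negative at all small levels $q'$. By Theorem 3, the gain at level $q$ is negative at some $\sigma_*$. ∎

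### Proof of Corollary 1

Put $\theta=1-\delta/2$ and $Y=\zeta/\sigma$ with $\zeta\sim\nu$. Then $\beta^*=\theta/(\theta+M)$, where
$$M=\sup_{\sigma>0}\mathbb E\big[(Y^2-\theta)e^{-Y^2/2}\big].$$

(a) The function $(u^2-\theta)e^{-u^2/2}$ has maximum $2e^{-1-\theta/2}$, attained at $u^2=2+\theta$. This gives the bound and the case of equality. The bound decreases in $\delta$, and at $\delta=0.88$ we have $4e^{-1.28}<1.12$.

(b) With $y=(1+\sigma^{-2})^{-1/2}\in(0,1)$, we have $\mathbb Ee^{-Y^2/2}=y$ and $\mathbb E[Y^2e^{-Y^2/2}]=y-y^3$. So
$$M=\max_{0<y<1}\big(\tfrac\delta2y-y^3\big)=2(\delta/6)^{3/2}.$$

(c) If $Y$ is uniform on $[-h,h]$, integration by parts gives
$$\mathbb E\big[(Y^2-\theta)e^{-Y^2/2}\big]=\frac\delta{2h}\int_0^he^{-u^2/2}\,du-e^{-h^2/2}. \tag{18}$$
This is at most $\delta/2$. A symmetric unimodal law is a mixture of such uniform laws [20]. Hence $M\le\delta/2$ and $\beta^*\ge\theta$.

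For the second claim, let $p$ be the density of $G-Y$. It is at most $\phi(0)$. It is also symmetric and unimodal, being a convolution of two such densities [20]. So the corrupted part of $K=F-zF_z$ is nonnegative. With $r=r_\sigma$ and $k(r)=\mathbb E[G^2;\,|G|\le r]$, we obtain
$$q\,\Gamma_\delta(\sigma)\ge(1-\beta)\theta\,k(r)-\frac\delta2\,\beta\int_{-r}^ry^2p(y)\,dy .$$

If $r\le1$, the integral is at most $e^{1/2}k(r)$. Using $\delta\le1-\beta$, $\beta\le\theta$ and $r\ge q$, we get
$$q\,\Gamma_\delta(\sigma)\ge(1-\beta)\theta\,(1-e^{1/2}/2)\,k(q)>0 .$$

If $r\ge1$, unimodality, (17) and the bound $\mathbb P(|G|>r)\le2\phi(r)/r$ give
$$\beta\int_{-r}^ry^2p(y)\,dy\le\frac{r^2}3\pi_\sigma\le\frac23(1-\beta)\phi(1)<0.162\,(1-\beta).$$
Since $k(r)\ge k(1)>0.198$ and $\delta/2\le\theta$, we get $q\,\Gamma_\delta(\sigma)\ge0.036\,(1-\beta)\theta$. ∎
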